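# Tangent sets to the positive cone of L^∞: a reduction from second order to first order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be the positive cone of $L^\infty$, let $f\in K$, and let $v$ be tangent to $K$ at $f$. We show that if $\|(f+tv)_-\|_\infty=o(t^2)$ as $t\downarrow0$, then the second order tangent set $T''_K(f,v)$ is the ordinary tangent cone to $K$ at the point $\max(f,v)$. The proof is one two-sided inequality. This gives a short, self-contained proof of the formula of Bednarczuk, Pierre, Rouy and Sokołowski for $T''_K(f,v)$. We also recover, under their hypotheses, their formulas for the first and second order tangent sets to $B=\{u\in W^{1,\infty}(\Omega)\mid |\nabla u|^2\le1\}$.

**Key-words:** tangent cone, second order tangent set, positive cone, gradient constraint

## 1 Introduction

Pointwise bounds on a gradient arise in elastoplastic torsion, in state constrained control and in shape optimization. Optimality conditions for such problems involve tangent sets to the admissible set, see [2], [3].

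Let $\Omega\subset R^N$ be a bounded domain. The sets studied here are

$$K=\{f\in L^\infty(\Omega)\mid f\ge0\},\qquad B=\{u\in W^{1,\infty}(\Omega)\mid F(u)\in K\},$$

where $F(u)=1-|\nabla u|^2$. Inequalities between functions hold almost everywhere. We write $f\vee v=\max(f,v)$, $g_\pm=(\pm g)\vee0$, and $\|u\|_{1,\infty}=\|u\|_\infty+\|\,|\nabla u|\,\|_\infty$.

For a point $a$ of a subset $A$ of a normed space, the inner tangent cone and, for $v\in T'_A(a)$, the inner second order tangent set are

$$T'_A(a)=\{v\mid \operatorname{dist}(a+tv,A)=o(t)\},$$

$$T''_A(a,v)=\{w\mid \operatorname{dist}(a+tv+\tfrac{t^2}{2}w,A)=o(t^2)\},$$

with $t\downarrow0$. These are the sequential definitions of [1], written in terms of distances. The outer set $T^2_A(a,v)\supset T''_A(a,v)$ is obtained by requiring the second estimate only along some sequence $t_n\downarrow0$.

Cominetti and Penot [4] computed $T'_K(f)$. Second order variations of the analogous cone of continuous functions go back to Kawasaki [5]. The main theorem of Bednarczuk, Pierre, Rouy and Sokołowski [1, Theorem 3.5] computes $T''_K(f,v)$ under the hypothesis

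$$\lim_{t\downarrow0}\ t^{-2}\|(f+tv)_-\|_\infty=0. \tag{H}$$

Its two inclusions are proved there separately. One proof locates the set where $f+tv+\frac{t^2}{2}w$ is negative. The other splits off the zeros of $f$ and adjusts $t$ to the level sets of $f$ and $v$. As noted in [1], a general result of Cominetti [3, Proposition 3.1] also gives $T''_K(f,v)=T'_{T'_K(f)}(v)$ under (H), but this leaves a tangent cone to a new set to be computed.

We show instead that, under (H),

$$T''_K(f,v)=T'_K(f\vee v).$$

Thus the second order formula is the first order formula at another point. This identity and its proof in Section 3 are our contribution; we know of no earlier statement of it. The formulas deduced from it are those of [1]. Sections 2 and 4 pass from $K$ to $B$ by a classical rescaling, which replaces the case analyses of [1]. No proof below relies on a cited result.

Put

$$d(g)=\operatorname{dist}(g,K)=\|g_-\|_\infty .$$

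The second equality holds because $g_+\in K$ and $g_-\le|g-k|$ for every $k\in K$. The function $d$ is nonincreasing, positively homogeneous and 1-Lipschitz. For $h\in K$, $f\in K$ and $v\in T'_K(f)$, homogeneity turns the definitions into

$$w\in T'_K(h)\iff \lim_{\lambda\to\infty}d(w+\lambda h)=0, \tag{1}$$

$$w\in T''_K(f,v)\iff \lim_{t\downarrow0}d\Big(w+\frac{2}{t^2}(f+tv)\Big)=0. \tag{2}$$

The limit in (1) exists for every $w$, by monotonicity. Replacing $\lim$ by $\liminf$ in (2) describes $T^2_K(f,v)$. Formula (2) is the criterion of [1, Theorem 3.1], and it shows that (H) means $0\in T''_K(f,v)$.

We need the first order formula of [4], in the form given in [1, Proposition 1.2].

**Proposition 1.1** *For $h\in K$,*

$$T'_K(h)=\{w\in L^\infty(\Omega)\mid \|1_{\{h\le1/n\}}w_-\|_\infty\to0\}.$$

**Proof.** Let $a_n=\|1_{\{h\le1/n\}}w_-\|_\infty$, a nonincreasing sequence. On $\{h\le1/n\}$ we have $w\le w+\lambda h\le w+\lambda/n$ for $\lambda\ge0$. Elsewhere $w+\lambda h\ge0$ as soon as $\lambda\ge n\|w\|_\infty$. Hence

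$$a_n\le d(w+\lambda h)+\frac\lambda n\quad(\lambda\ge0),\qquad d(w+\lambda h)\le a_n\quad(\lambda\ge n\|w\|_\infty).$$

Let $n\to\infty$ in the first inequality and $\lambda\to\infty$ in the second. It follows that $\lim_n a_n=\lim_\lambda d(w+\lambda h)$, and (1) applies. □

## 2 The tangent cone to B

The distance to $B$ is comparable to the violation of the constraint. The upper bound below is a case of Robinson's error bound [6], with the origin as Slater point. Corrections by multiples of $u$ are also used in [1].

**Lemma 2.1** *For every $y\in W^{1,\infty}(\Omega)$,*

$$\frac{d(F(y))}{1+\|y\|_{1,\infty}}\le\operatorname{dist}(y,B)\le\|y\|_{1,\infty}\,d(F(y)).$$

**Proof.** For any $b\in B$,

$$-F(y)=(|\nabla y|+1)(|\nabla y|-1)\le(|\nabla y|+1)\,|\nabla y-\nabla b|,$$

which gives the lower bound. With $\eta=d(F(y))$ we have $|\nabla y|^2\le1+\eta\le(1+\eta)^2$. So $y/(1+\eta)$ belongs to $B$, and it lies within $\eta\|y\|_{1,\infty}$ of $y$. □

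**Theorem 2.1** ([1, Theorems 2.1 and 2.2]) *For $u\in B$ and $Q_n=\{1-|\nabla u|^2\le1/n\}$,*

$$T'_B(u)=\{v\in W^{1,\infty}(\Omega)\mid\|1_{Q_n}(\nabla u\cdot\nabla v)_+\|_\infty\to0\}.$$

**Proof.** By Lemma 2.1, $v\in T'_B(u)$ if and only if $d(F(u+tv))=o(t)$. Since $F(u+tv)=F(u)-2t\nabla u\cdot\nabla v-t^2|\nabla v|^2$ and $d$ is Lipschitz, this is equivalent to

$$-2\nabla u\cdot\nabla v\in T'_K(F(u)). \tag{3}$$

Now apply Proposition 1.1. □

## 3 Second order tangent sets to K

**Theorem 3.1** *Let $f\in K$ and $v\in T'_K(f)$. Then*

$$T''_K(f,v)\subset T^2_K(f,v)\subset T'_K(f\vee v).$$

*If (H) holds, the three sets are equal.*

**Proof.** Put $h=f\vee v\in K$. For $0<t\le\frac12$,

$$th-\tfrac12(f+2tv)_-\ \le\ f+tv\ \le\ 2h. \tag{4}$$

The upper bound is clear. The lower bound follows by taking the maximum in the two inequalities

$$f+tv\ge tv,\qquad f+tv=\tfrac12f+\tfrac12(f+2tv)\ge tf-\tfrac12(f+2tv)_- .$$

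Multiply (4) by $2/t^2$, add $w\in L^\infty(\Omega)$, and apply the nonincreasing 1-Lipschitz function $d$:

$$d\Big(w+\frac4{t^2}h\Big)\ \le\ d\Big(w+\frac2{t^2}(f+tv)\Big)\ \le\ d\Big(w+\frac2th\Big)+\frac{d(f+2tv)}{t^2}.$$

As $t\downarrow0$, the left side tends to $\lim_{\lambda\to\infty}d(w+\lambda h)$. Under (H), so does the right side. Both assertions now follow from (1) and (2). □

The main theorem of [1] follows at once.

**Theorem 3.2** ([1, Theorems 3.3–3.5]) *Let $f\in K$, $v\in T'_K(f)$ and $E_n=\{f\le1/n\}\cap\{v_+\le1/n\}$. Then*

$$T''_K(f,v)\subset\{w\in L^\infty(\Omega)\mid\|1_{E_n}w_-\|_\infty\to0\}.$$

*If (H) holds, this inclusion is an equality and $T''_K(f,v)$ is a closed convex cone.*

**Proof.** Since $E_n=\{f\vee v\le1/n\}$, Proposition 1.1 identifies the right side with $T'_K(f\vee v)$, so Theorem 3.1 applies. The right side is a closed convex cone because it is the zero set of the nonnegative, sublinear, continuous function $w\mapsto\lim_n\|1_{E_n}w_-\|_\infty$. □

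**Remark 3.1** *The right side contains $0$, so (H) is also necessary for equality in Theorem 3.2.*

**Remark 3.2** *Formulas (1), (2) and the proof of Theorem 3.1 use only the lattice operations and the monotonicity of the norm. Theorem 3.1 therefore holds, with the same proof, for the positive cone of any normed vector lattice, with (H) read in the norm of that lattice. Examples are $L^p$ and $C(T)$ with $T$ compact.*

## 4 The second order tangent set to B

**Theorem 4.1** ([1, Theorems 4.1 and 4.2]) *Let $u\in B$, $v\in T'_B(u)$ and*

$$D_n=\{1-|\nabla u|^2\le1/n\}\cap\{2(\nabla u\cdot\nabla v)_-\le1/n\}.$$

*Then*

$$T''_B(u,v)\subset\{w\in W^{1,\infty}(\Omega)\mid\|1_{D_n}(|\nabla v|^2+\nabla u\cdot\nabla w)_+\|_\infty\to0\}.$$

*Equality holds if* $\lim_{t\downarrow0}t^{-2}\|(1-|\nabla u|^2-2t\nabla u\cdot\nabla v)_-\|_\infty=0$.

**Proof.** For $w\in W^{1,\infty}(\Omega)$ put

$$f=F(u),\qquad g=-2\nabla u\cdot\nabla v,\qquad z=-2(|\nabla v|^2+\nabla u\cdot\nabla w).$$

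By (3), $g\in T'_K(f)$. Expanding the square gives

$$F\big(u+tv+\tfrac{t^2}2w\big)=f+tg+\tfrac{t^2}2z+O(t^3)\quad\text{in }L^\infty(\Omega).$$

By Lemma 2.1 and the Lipschitz property of $d$, we have $w\in T''_B(u,v)$ if and only if $z\in T''_K(f,g)$. Apply Theorem 3.2 to the pair $(f,g)$. Its sets $E_n$ are the sets $D_n$, its hypothesis (H) is the stated limit condition, and $z_-=2(|\nabla v|^2+\nabla u\cdot\nabla w)_+$. □
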